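\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-2}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Ericson Transition for Symplectically Invariant Hamiltonians: Closed-Form Distribution and Uniform Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an off-diagonal scattering matrix element at fixed energy for chaotic systems with symplectic symmetry and no direct reactions. In the limit of infinitely many levels, described by the Poisson kernel, we obtain the cross-section distribution in closed algebraic form for any number $M\ge2$ of channels and arbitrary transmission coefficients $T_c$. For large $\Xi=\sum_cT_c/2\pi$ we deduce approximations to the densities of the cross section and of the real and imaginary parts. Their relative error is $\cO(1/\Xi)$ on the entire support, uniformly in $M$ and the $T_c$. The exponential law holds up to $o(\sqrt{\Xi})$ times the mean cross section, and this range is sharp whenever an explicit coefficient stays away from zero. We also find a term that is missing from the known subleading correction.
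\end{abstract}
\maketitle

\section{Introduction}

Waves scattered by a complex target, such as a compound nucleus, a quantum dot or a microwave network, have fluctuating cross sections. Random matrix theory describes these fluctuations \cite{MRW,FS}. Ericson argued that, once the resonances overlap strongly, the off-diagonal scattering matrix elements become Gaussian and the cross sections exponentially distributed \cite{Ericson}. Calculations of moments support this picture \cite{AWM,PW}.

For arbitrary overlap, supersymmetry gives the characteristic function as a multiple integral. This was done for the Dyson indices $\beta=1,2$ in Ref.~\onlinecite{Kumar} and for $\beta=4$ by Gluth and Guhr \cite{GG}. For $\beta=2$, explicit densities were obtained by Nock \cite{Nock}. From the integrals, the Gaussian and a first correction were recently extracted for $\beta=2$ \cite{KCDG}, and by K\"ohnes and Guhr for $\beta=4$ \cite{KG4} and $\beta=1$ \cite{KG1}. The symplectic result of Ref.~\onlinecite{KG4} is the one we improve. It consists of two terms of an expansion at a fixed value of the rescaled matrix element, without a remainder estimate. Such an expansion, to whatever order, reaches neither systems with few channels nor cross sections far above their mean.

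We pursue three aims, all for $\beta=4$. First, we give the cross-section distribution in closed form throughout the transition from isolated to overlapping resonances (Theorem~\ref{thm:exact}). Second, for strong overlap we give elementary approximations whose \emph{relative} error is uniformly small up to the unitarity bound (Theorem~\ref{thm:uniform}). Third, we determine how far the Gaussian and exponential laws extend, and we correct the subleading term of Ref.~\onlinecite{KG4} (Corollary~\ref{cor}).

In the Heidelberg approach, $M$ Kramers pairs of channels are coupled to $N$ Kramers pairs of levels, and
\begin{equation}
S=1-2\pi i\,W^\dagger\left(E-H+i\pi WW^\dagger\right)^{-1}W
\end{equation}
with $H$ drawn from the Gaussian Symplectic Ensemble. Without direct reactions, the average of $S$ is diagonal. We absorb its phases into the channel states and write it as
\begin{equation}
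\rho=\mathrm{diag}(r_1,\dots,r_M)\otimes1_2,\qquad r_c=\sqrt{1-T_c},\qquad 0<T_c\le1 .
\end{equation}
The overlap of the resonances is measured by
\begin{equation}
\tau=2\pi\Xi=\sum_{c=1}^MT_c .
\end{equation}
The limit $N\to\infty$ at fixed energy is described by the Poisson kernel \cite{Hua,MPS,Brouwer}, which we take as the definition of the ensemble. No estimate at finite $N$ is claimed. In Sec.~\ref{sec:comp} we verify that this ensemble has exactly the characteristic function from which Ref.~\onlinecite{KG4} starts.

The main step is to express a cross section through the averaged logarithm of a determinant. This average depends only on singular values. The two observed channels can therefore be traded for one ideal channel and one effective channel, which reduces transmission to reflection. For the unitary group, averaged determinants of this type were studied by Fyodorov and Khoruzhenko \cite{FK} and by Wei and Fyodorov \cite{WF}. Reflection eigenvalues for a non-ideal lead were expressed through hypergeometric functions of matrix argument by Jarosz, Vidal and Kanzieper \cite{JVK}. We need a different, positive representation of the reflection probability and derive it below. The form of the functional~\eqref{I} was suggested to us by the integral of Ref.~\onlinecite{GG}, but the proofs do not use supersymmetry.

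\section{Ericson transition in the $\beta=4$ case in closed form}
\label{sec:setup}

Let $Y=1_M\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $A^R=YA^TY^{-1}$. A matrix is self-dual if $A^R=A$, that is, if $AY$ is antisymmetric. The Circular Symplectic Ensemble CSE$(M)$ is the probability measure on self-dual unitary $2M\times2M$ matrices that is invariant under $U\mapsto V^RUV$ for all $V\in\mathrm U(2M)$. Relative to it, $S$ has the density
\begin{equation}\label{poisson}
\prod_{c=1}^MT_c^{2M-1}\;|\det(1-\rho S)|^{-(2M-1)} .
\end{equation}
All determinants are ordinary complex determinants, and $\E$ denotes the ensemble average.

We use two standard facts. First \cite{Hua,Brouwer}, if $U$ is drawn from the CSE and $\hat T=1-\rho^2$, then
\begin{equation}\label{moebius}
S=\rho+\hat T^{1/2}G\,\hat T^{1/2},\qquad G=U(1+\rho U)^{-1},
\end{equation}
has the density~\eqref{poisson}. Second \cite{Youla}, every self-dual matrix can be written as $A=V^R(\mathrm{diag}(\sqrt{\mu_c})\otimes1_2)V$ with $V$ unitary. We call the $\mu_c$ its squared singular values, counting each Kramers pair once. The law of $\det(1\pm AU)$ depends on these numbers only.

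Fix $a\ne b$ and put $S_{ab}=S_{a\uparrow,b\uparrow}$ and $\sigma_{ab}=|S_{ab}|^2$. The density~\eqref{poisson} is invariant under a separate SU$(2)$ rotation in each channel. Hence all four spin components have the same law, and this law is rotation invariant in the complex plane. Let
\begin{equation}
\cP(\sigma)=\mathrm{Prob}(\sigma_{ab}>\sigma),\qquad p(\sigma)=-\cP'(\sigma).
\end{equation}
By rotation invariance, the real and imaginary parts of $S_{ab}$ have the common density
\begin{equation}\label{abel}
P(v)=\frac1\pi\int_{v^2}^1\frac{p(\sigma)\,d\sigma}{\sqrt{\sigma-v^2}},\qquad |v|<1 .
\end{equation}

We parametrize $\sigma\in[0,1)$ by $x\in[0,\infty)$ through
\begin{equation}\label{w}
\sigma=w(x)=\frac{T_aT_b\,x(1+x)}{(1+T_ax)(1+T_bx)} .
\end{equation}
Thus $x$ is the nonnegative root of a quadratic equation. We also put
\begin{equation}\label{Tstar}
T_*=1-\frac{r_a^2r_b^2\,x}{1+x},\qquad K(x)=\frac{(1+T_ax)(1+T_bx)}{(1+x)(1+T_*x)} .
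\end{equation}
Direct computation gives
\begin{equation}\label{wprime}
\frac{w}{w'}=x(1+x)K,\qquad (1+x)(1+T_*x)=\prod_\pm\bigl(1+(1\pm r_ar_b)x\bigr).
\end{equation}
In particular, $w$ is increasing.

On the unit square we use the normalized average
\begin{equation}\label{bracket}
\av{f}=\frac14\int_0^1\!\!\int_0^1\frac{|y_1-y_2|\,f(y_1,y_2)}{\sqrt{h_1h_2}}\,dy_1dy_2,\qquad h_j=y_j(1-y_j).
\end{equation}
It is elementary on polynomials. Put $y_j=(1-\cos\theta_j)/2$. The integral of $\mathrm{sgn}(\theta_2-\theta_1)\cos l\theta_1\cos n\theta_2$ over $[0,\pi]^2$ is $4/(l^2-n^2)$ for odd $l+n$ and zero otherwise. It follows that
\begin{equation}\label{cheb}
\av{\cos l\theta_1\cos n\theta_2}=\frac1{((l+n)^2-1)((l-n)^2-1)}
\end{equation}
for even $l+n$, while the average vanishes for odd $l+n$. Selberg's integral \cite{Forrester} gives, for real $n\ge0$,
\begin{equation}\label{selberg}
\av{(y_1y_2)^n}=\av{(1-y_1)^n(1-y_2)^n}=\frac1{(n+1)(2n+1)} .
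\end{equation}

Finally, for a list $\mathcal C$ of channels with coefficients $T_c$, define
\begin{gather}
F=\prod_{c\in\mathcal C}\frac{(1-T_cy_1)(1-T_cy_2)}{(1+T_cx)^2},\qquad
q_c(y)=1-\frac{1-T_c}{(1+T_cx)(1-T_cy)},\label{Fq}\\
B_j=\sum_{c\in\mathcal C}q_c(y_j),\qquad C=\sum_{c\in\mathcal C}q_c(y_1)q_c(y_2).
\end{gather}
Note that $0\le q_c\le1$.

\begin{theorem}\label{thm:exact}
Let $S$ have the density~\eqref{poisson} with any $M\ge2$ and any $T_c\in(0,1]$. Let $\mathcal C$ consist of the channels $c\ne a,b$ and one further channel with coefficient $T_*$. Then, for $0<\sigma=w(x)<1$,
\begin{equation}\label{exact}
\cP(\sigma)=K(x)\av{F\Bigl[\bigl(B_1+q_*(y_1)\bigr)\bigl(B_2+q_*(y_2)\bigr)+B_1B_2+C\Bigr]}.
\end{equation}
The integrand is a nonnegative polynomial in $y_1,y_2$. By Eq.~\eqref{cheb}, $\cP$ and $p$ are therefore rational functions of $x,T_1,\dots,T_M$ with rational coefficients.
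\end{theorem}

\section{Derivation of the closed form}

\subsection{Two averages over the CSE}

Let $U$ be drawn from CSE$(n)$, and let $A$ be self-dual with squared singular values $\mu_1,\dots,\mu_n<1$. We quote three formulas for the hypergeometric series ${}_2F_1$ in $n$ variables with Jack parameter $1/2$:
\begin{align}
\E|\det(1-AU)|^2&={}_2F_1(-2,-2;2n-1;\mu),\label{cite1}\\
{}_2F_1(-2,-2;2n-1;\mu)&=\prod_c(1-\mu_c)^2\;{}_2F_1\Bigl(-2,2n+1;2n-1;\frac{-\mu}{1-\mu}\Bigr),\label{cite2}\\
\Bigl\langle\prod_{c=1}^n(y_1-s_c)(y_2-s_c)\Bigr\rangle&=\av{(y_1y_2)^n}\,{}_2F_1(-2,2n+1;2n-1;s).\label{cite3}
\end{align}
The first is the Faraut--Kor\'anyi expansion \cite{FaK,Yan} for antisymmetric $2n\times2n$ matrices, integrated over the Shilov boundary. The second is the Pfaff--Euler transformation \cite{Yan,Forrester}. The third is Kaneko's integral \cite{Kaneko} with two integration variables. Taking $s_c=-\mu_c/(1-\mu_c)$, and using Eq.~\eqref{selberg} and the symmetry $y_j\mapsto1-y_j$, we get
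\begin{equation}\label{dual}
\E|\det(1-AU)|^2=(n+1)(2n+1)\Bigl\langle\prod_{j=1}^2\prod_{c=1}^n\bigl(1-(1-\mu_c)y_j\bigr)\Bigr\rangle .
\end{equation}

Equation~\eqref{moebius} implies $1-\rho S=\hat T^{1/2}(1+\rho U)^{-1}\hat T^{1/2}$. We compute the average of $|\det(1-\rho S)|^{-2}$ for $n$ channels once from this identity and once from Eq.~\eqref{poisson}. Comparing the two results, with $r_c^2=\mu_c$, gives
\begin{equation}\label{euler}
\E|\det(1-AU)|^{-(2n+1)}=\prod_c(1-\mu_c)^{-(2n+3)}\;\E|\det(1-AU)|^2 .
\end{equation}

\subsection{Reflection from an ideal channel}

Consider channels $0,1,\dots,m$ with $m\ge1$ and $T_0=1$, and let $\mathcal C=\{1,\dots,m\}$. Let $\psi$ be the column $0{\uparrow}$ of $S$, and put $p_c=|\psi_{c\uparrow}|^2+|\psi_{c\downarrow}|^2$. Self-duality gives $\psi_{0\downarrow}=0$, so $p_0$ is the reflection probability.

Suppose first that $S$ is drawn from the CSE. The antisymmetric unitary matrix $\hat S=SY$ has a law invariant under $\hat S\mapsto V\hat SV^T$. Moreover $\psi=\hat Se$, where $e$ is the basis vector $0{\downarrow}$. Invariance under the unitaries that fix $e$ shows that $\psi$ is uniform on the unit sphere of $e^\perp$. Hence $(p_0,\dots,p_m)$ has the Dirichlet density $(2m)!\prod_{c\ge1}p_c$. The same invariance shows that
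\begin{equation}
\hat S=\psi e^T-e\psi^T+V_\psi\hat UV_\psi^T .
\end{equation}
Here $V_\psi$ is an isometry from $\mathbb C^{2m}$ onto $\{e,\psi\}^\perp$, and $\hat UY^{-1}$ is a CSE$(m)$ matrix independent of $\psi$. The real antisymmetric matrix $\hat\rho=Y^{-1}\rho$ annihilates $e$ from both sides. Therefore
\begin{equation}
\det(1-\rho S)=\det(1-\hat\rho\hat S)=\det(1-\hat A\hat U),\qquad \hat A=V_\psi^T\hat\rho V_\psi .
\end{equation}

We need the squared singular values $\mu_c<1$ of $\hat A$. By SU$(2)$ rotations in the channels $c\ge1$ and a phase in channel $0$, which preserve $\hat\rho$, we may assume that $\psi$ and $V_\psi$ are real. On $e^\perp$, the Hermitian matrix $i\hat\rho$ has the eigenvalues $0,\pm r_1,\dots,\pm r_m$. Its compression to $\psi^\perp$ is $i\hat A$, with eigenvalues $\pm\sqrt{\mu_c}$. Cramer's rule on $e^\perp$ reads $\det(z-i\hat A)=\det(z-i\hat\rho)\,\psi^T(z-i\hat\rho)^{-1}\psi$, that is,
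\begin{equation}\label{cramer}
\prod_{c=1}^m(z^2-\mu_c)=\prod_{c=1}^m(z^2-r_c^2)\sum_{c=0}^m\frac{p_cz^2}{z^2-r_c^2} .
\end{equation}

Now we restore the weight~\eqref{poisson}, whose exponent is $2m+1$. We average over $\hat U$ by Eqs.~\eqref{euler} and~\eqref{dual} with $n=m$, and we use Eq.~\eqref{cramer} at $z^2=1$ and $z^2=1-1/y_j$. Write
\begin{equation}
\Pi(y)=\prod_{c=1}^m(1-T_cy),\qquad \phi_c(y)=\frac{1-y}{1-T_cy},\qquad \phi_0=1 .
\end{equation}
The density of $(p_0,\dots,p_m)$ on the simplex is then
\begin{equation}
\frac{(2m+2)!}{2}\prod_{c=1}^m\frac{p_c}{T_c^2}\;\Bigl(\sum_{c=0}^m\frac{p_c}{T_c}\Bigr)^{-(2m+3)}\Bigl\langle\prod_{j=1}^2\Bigl(\Pi(y_j)\sum_{c=0}^mp_c\phi_c(y_j)\Bigr)\Bigr\rangle .
\end{equation}
Equivalently, $p_c=z_c/\sum_dz_d$, where $z\in\mathbb R_+^{m+1}$ has the density
\begin{equation}\label{zdens}
\frac12\,e^{-z_0}\prod_{c=1}^m\frac{z_ce^{-z_c/T_c}}{T_c^2}\;\Bigl\langle\prod_{j=1}^2\Bigl(\Pi(y_j)\sum_{c=0}^mz_c\phi_c(y_j)\Bigr)\Bigr\rangle .
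\end{equation}
Indeed, integrating Eq.~\eqref{zdens} over $\sum_dz_d$ returns the previous expression.

The event $p_0>x/(1+x)$ is the event $z_0>x\sum_{c\ge1}z_c$. We substitute
\begin{equation}
z_0=\gamma_0+x\sum_{c\ge1}z_c,\qquad z_c=t_c\gamma_c,\qquad t_c=\frac{T_c}{1+T_cx} .
\end{equation}
This produces the factor $\prod_c(1+T_cx)^{-2}$ and independent gamma variables. The variable $\gamma_0$ has mean and variance $1$, and the other $\gamma_c$ have mean and variance $2$. Since
\begin{equation}\label{qphi}
q_c(y)=t_c\bigl(x+\phi_c(y)\bigr),
\end{equation}
the sums in Eq.~\eqref{zdens} become $\gamma_0+\sum_{c\ge1}\gamma_cq_c(y_j)$. Their product has mean $(1+2B_1)(1+2B_2)+1+2C$. Thus
\begin{equation}\label{Q}
Q(x):=\mathrm{Prob}\Bigl(p_0>\frac{x}{1+x}\Bigr)=\av{F\,\bigl[1+B_1+B_2+2B_1B_2+C\bigr]}.
\end{equation}

\subsection{The averaged logarithm}

With $\log_+=\max(\log,0)$, define for $x>0$
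\begin{equation}\label{Lambda}
\Lambda(x;\mathcal C)=\E\log_+\frac{(1+x)p_0}{x}=\int_x^\infty\frac{Q(x')\,dx'}{x'(1+x')} .
\end{equation}
We need the derivatives of $\Lambda$ with respect to the $T_c$. Put $h_0=x(1+x)$ and $u_j=x+y_j$. For smooth $\Phi(x,y_1,y_2)$ let
\begin{equation}\label{I}
\cI[\Phi]=-\av{u_1u_2\,\partial_x\frac{h_0\Phi}{u_1^2u_2^2}} .
\end{equation}
We shall show that $\Lambda=\cI[F]/2$. In this subsection all $T_c$ are held fixed under $\partial_x$, and $\partial_j=\partial/\partial y_j$.

Integration by parts in Eq.~\eqref{bracket} has no boundary terms and gives
\begin{equation}\label{ibp}
\av{h_j\partial_j\Psi+\Bigl(\frac{h_j'}2+\frac{h_j}{y_j-y_l}\Bigr)\Psi}=0,\qquad\{j,l\}=\{1,2\},
\end{equation}
for every smooth $\Psi$. We also use the algebraic identities
\begin{gather}
h_0+h_j=u_j(1+x-y_j),\qquad h_0'+h_j'=2(1+x-y_j),\label{alg1}\\
\frac{h_0}{u_1u_2}=1+\frac{h_1/u_1-h_2/u_2}{y_1-y_2},\qquad
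u_jq_c(y_j)=h_0t_c+\frac{h_jT_c}{1-T_cy_j}.\label{alg2}
\end{gather}
By definition,
\begin{equation}
\cI[u_1\Phi]=-\av{\frac{h_0\partial_x\Phi}{u_2}+\Bigl(\frac{h_0'}{u_2}-\frac{h_0}{u_1u_2}-\frac{2h_0}{u_2^2}\Bigr)\Phi}.
\end{equation}
Subtract Eq.~\eqref{ibp} with $j=2$ and $\Psi=2\Phi/u_2$. The terms $-(h_0'+h_2')/u_2$ and $2(h_0+h_2)/u_2^2$ cancel by Eq.~\eqref{alg1}. The first identity in Eq.~\eqref{alg2} then gives
\begin{equation}\label{master}
\cI[u_1\Phi]=\av{-\frac{h_0\partial_x\Phi+2h_2\partial_2\Phi}{u_2}+\Phi+\frac{h_1/u_1+h_2/u_2}{y_1-y_2}\,\Phi}.
\end{equation}

For $\Phi=F$, the first term is $2B_2F$ by Eq.~\eqref{alg2}, and the last term averages to zero by symmetry. Hence
\begin{equation}\label{I0}
\cI[u_1F]=\av{F(1+2B_2)}.
\end{equation}
Next take $\Phi=F\epsilon_c(y_1)$, where $\epsilon_c(y)=[(1+T_cx)(1-T_cy)]^{-1}$. This is a polynomial in $y_1,y_2$. The first term in Eq.~\eqref{master} is $(2B_2+h_0t_c/u_2)\Phi$. We symmetrize the last term, using that
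\begin{equation}
\frac{\epsilon_c(y_1)-\epsilon_c(y_2)}{y_1-y_2}=\frac{T_c\,\epsilon_c(y_1)}{1-T_cy_2}
\end{equation}
is symmetric in $y_1,y_2$. Its average is then $\av{h_2T_c\Phi/[u_2(1-T_cy_2)]}$. By Eq.~\eqref{alg2},
\begin{equation}\label{I1}
\cI[u_1F\epsilon_c(y_1)]=\av{F\epsilon_c(y_1)\bigl(1+2B_2+q_c(y_2)\bigr)}.
\end{equation}

To differentiate $\cI[F]$ in $x$, let $X=h_0\partial_x+h_1\partial_1+h_2\partial_2$ and $s=y_1+y_2$. The sum of the two relations~\eqref{ibp} gives
\begin{equation}
h_0\partial_x\av{\Psi}=\av{X\Psi+2(1-s)\Psi}.
\end{equation}
We apply this to $\Psi=u_1u_2\,\partial_x(h_0F/u_1^2u_2^2)$. We have $X(u_1u_2)=(2+2x-s)u_1u_2$ and $X\partial_x=\partial_xX-h_0'\partial_x$. Consequently,
\begin{equation}
X\Psi=(1-s)\Psi+u_1u_2\,\partial_x\frac{h_0\,[XF+(2s-2x-3)F]}{u_1^2u_2^2},
\end{equation}
so that $h_0\partial_x\cI[F]=\cI[XF-(u_1+u_2)F]$. Equation~\eqref{alg2} gives $XF=-(u_1B_1+u_2B_2)F$. By symmetry,
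\begin{equation}
-\tfrac12h_0\,\partial_x\cI[F]=\cI[u_1F(1+B_1)].
\end{equation}
Now $q_c=1-(1-T_c)\epsilon_c$. Equations~\eqref{I0} and~\eqref{I1} therefore evaluate the right-hand side as
\begin{equation}
\av{F\bigl[(1+B_1)(1+2B_2)-B_2+C\bigr]}=Q(x).
\end{equation}
Since $\cI[F]=\cO(1/x)$ as $x\to\infty$, comparison with Eq.~\eqref{Lambda} proves
\begin{equation}\label{LI}
\Lambda=\tfrac12\,\cI[F].
\end{equation}
Finally, $\partial F/\partial T_c=-F[u_1\epsilon_c(y_1)+u_2\epsilon_c(y_2)]$. Equation~\eqref{I1} thus yields
\begin{equation}\label{dT}
(1-T_c)\frac{\partial\Lambda}{\partial T_c}=-\av{F\bigl(1-q_c(y_1)\bigr)\bigl(1+2B_2+q_c(y_2)\bigr)}.
\end{equation}

\subsection{From reflection to transmission}

For self-dual $A$, let $L(A)=\E\log|\det(1+AU)|$. This depends only on the singular values of $A$. The CSE is invariant under $U\mapsto e^{i\varphi}U$, so the mean value property gives $L(A)=0$ for $\|A\|\le1$.

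For $\alpha,\gamma\in\mathbb C^{2M}$ consider the self-dual matrix $D=\gamma\alpha^T+(Y\alpha)(Y\gamma)^T$. The matrix $G=(U^{-1}+\rho)^{-1}$ is self-dual. Therefore
\begin{equation}
\alpha^TGY\alpha=(Y\gamma)^TG\gamma=0,\qquad (Y\gamma)^TGY\alpha=\alpha^TG\gamma=:Z .
\end{equation}
The determinant formula for a rank-two perturbation gives
\begin{equation}\label{factor}
\det\bigl(1+(\rho+\zeta D)U\bigr)=\det(1+\rho U)\,(1+\zeta Z)^2 .
\end{equation}
If the law of $Z$ is rotation invariant, Jensen's formula turns this into
\begin{equation}\label{jensen}
L(\rho+\zeta D)=\E\log_+|\zeta Z|^2 .
\end{equation}
We use this identity twice.

First take the system of the preceding subsections, and let $\alpha=\gamma$ be the basis vector $0{\uparrow}$. Then $D$ projects onto channel $0$, and $|Z|^2=p_0$ by Eq.~\eqref{moebius}. The phase of $Z$ is uniform, because the density~\eqref{poisson} is unchanged when the rows and columns of an ideal channel are multiplied by a common phase. With $\zeta^2=1+1/x$ we conclude that
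\begin{equation}\label{LL}
L(A)=\Lambda(x;\mathcal C)
\end{equation}
for every self-dual $A$ with squared singular values $1+1/x$ and $1-T_c$, $c\in\mathcal C$.

Second, take the original system. Let $\alpha$ and $\gamma$ be the basis vectors $a{\uparrow}$ and $b{\uparrow}$, multiplied by $\sqrt{T_a}$ and $\sqrt{T_b}$, and let $\zeta=\sigma^{-1/2}$. Then $Z=S_{ab}$. On the channels $a,b$, the matrix $\rho+\zeta D$ consists of the block
\begin{equation}
\begin{pmatrix}r_a&0\\ \sqrt{T_aT_b/\sigma}&r_b\end{pmatrix}
\end{equation}
and its transpose. The squared singular values of this block solve $(\mu-r_a^2)(\mu-r_b^2)=\mu T_aT_b/\sigma$. For $\sigma=w(x)$, one root is $1+1/x$. The product of the roots is $r_a^2r_b^2$, so the other is $1-T_*$. Equations~\eqref{jensen} and~\eqref{LL} give
\begin{equation}\label{key}
\E\log_+\frac{\sigma_{ab}}{\sigma}=\Lambda(x;\mathcal C),
\end{equation}
with the list $\mathcal C$ of Theorem~\ref{thm:exact}.

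The left-hand side equals $\int_\sigma^1\cP(\sigma')\,d\sigma'/\sigma'$, and the right-hand side is smooth in $x$. We apply $-\sigma\,d/d\sigma=-Kh_0\,d/dx$ and note that $h_0\,dT_*/dx=-(1-T_*)$. This gives
\begin{equation}
\cP(\sigma)=K\Bigl[Q+(1-T_*)\frac{\partial\Lambda}{\partial T_*}\Bigr].
\end{equation}
Inserting Eqs.~\eqref{Q} and~\eqref{dT} and symmetrizing in $y_1,y_2$ yields Eq.~\eqref{exact}. Each factor $1-T_cy_j$ occurs at most once in the denominator of any term in the square bracket there, and it is canceled by $F$. This completes the proof of Theorem~\ref{thm:exact}.

\section{Asymptotics on the entire support}
\label{sec:uniform}

From here on, $\tau$ exceeds a sufficiently large absolute constant, and all constants in $\cO$ symbols are absolute. Define
\begin{gather}
\eta(x)=\sum_{c=1}^M\frac{T_c(1+x)}{1+T_cx}\ \ge\ \tau,\qquad
\chi(\sigma)=\frac{2\eta(x)}{(1+x)\,w'(x)},\\
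\cP_0(\sigma)=K(x)^3\,(1+x)^2\Bigl(\frac{\eta(x)}{\tau}\Bigr)^2\prod_{c=1}^M\frac1{(1+T_cx)^{2}} .\label{P0}
\end{gather}
Let a superscript $\circ$ indicate sums and products over $c\ne a,b$, and put $\Pi^\circ(y)=\prod^\circ(1-T_cy)$. Equation~\eqref{exact} can be written as
\begin{equation}\label{ratio}
\frac{\cP}{\cP_0}=2\tau^2\av{\Pi^\circ(y_1)\Pi^\circ(y_2)\,\frac{\Omega}{2\eta^2}},
\end{equation}
where $\Omega$ is the square bracket in Eq.~\eqref{exact} multiplied by $(1-T_*y_1)(1-T_*y_2)$. Only $\Omega/2\eta^2$ depends on $x$.

We estimate values and derivatives together by the pointwise, submultiplicative quantity
\begin{equation}
\|f\|=|f|+(1+x)\,|df/dx| ,
\end{equation}
where the derivative also acts on $T_*$. For $c\ne*$ we have $t_c'=-t_c^2$ and $(1+x)t_c\le1$. Hence $\|t_c\|\le2t_c$, $\|\eta\|=\cO(\eta)$ and $\|1/\eta\|=\cO(1/\eta)$. By Eq.~\eqref{qphi},
\begin{equation}
q_c(y)=(1+x)t_c-t_c\bigl(1-\phi_c(y)\bigr),\qquad 0\le1-\phi_c(y)\le y .
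\end{equation}
It follows that
\begin{equation}
\Bigl\|\sum\nolimits^\circ q_c(y)-\eta\Bigr\|=\cO(1+y\eta),\qquad
\Bigl\|\sum\nolimits^\circ q_c(y_1)q_c(y_2)\Bigr\|=\cO(\eta).
\end{equation}
For the effective channel, $|dT_*/dx|\le(1+x)^{-2}$. Thus $\|T_*\|$ and $\|(1+T_*x)^{-1}\|$ are $\cO(1)$. The same then holds for
\begin{equation}
(1-T_*y)\,q_*(y)=1-T_*y-\frac{1-T_*}{1+T_*x}.
\end{equation}
Combining these bounds gives, for all $x\ge0$ and $y_1,y_2\in[0,1]$,
\begin{equation}\label{Omega}
\Bigl\|\frac{\Omega}{2\eta^2}-1\Bigr\|=\cO\Bigl(y_1+y_2+\frac1\tau\Bigr).
\end{equation}

Let $\tau^\circ=\sum^\circ T_c\ge\tau-2$. Bernoulli's inequality gives $(1-y)^{\tau^\circ}\le\Pi^\circ(y)\le e^{-\tau^\circ y}$. The lower bound and Eq.~\eqref{selberg} show that
\begin{equation}
\av{\Pi^\circ(y_1)\Pi^\circ(y_2)}\ge\frac1{(\tau+1)(2\tau+1)} .
\end{equation}
The upper bound gives $\av{(y_1+y_2)\Pi^\circ(y_1)\Pi^\circ(y_2)}=\cO(\tau^{-3})$. To see this, rescale $y_j$ by $\tau^\circ$ on $[0,1/2]^2$; the rest of the square contributes $\cO(e^{-\tau^\circ/2})$.

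Equations~\eqref{ratio} and~\eqref{Omega} now show that $\cP/\cP_0$ is a constant multiple of $1+\delta(x)$, with $\|\delta\|=\cO(1/\tau)$. Being a nonzero analytic function on a connected manifold, $S_{ab}$ vanishes with probability zero. So both $\cP$ and $\cP_0$ tend to $1$ as $x\to0$, which fixes the constant:
\begin{equation}\label{delta}
\frac{\cP}{\cP_0}=\frac{1+\delta(x)}{1+\delta(0)},\qquad |\delta|+(1+x)|\delta'|=\cO(1/\tau).
\end{equation}
In particular, $\delta(x)-\delta(0)=\cO\bigl(x/[(1+x)\tau]\bigr)$.

By Eq.~\eqref{wprime}, the logarithmic derivatives of $K$ and $w'$ are $\cO(1/(1+x))$, and the same holds for $\eta$. Hence
\begin{equation}\label{logder}
-\frac{d\log\cP_0}{dx}=\frac{2\eta+\cO(1)}{1+x},\qquad
\frac{d\log\cP}{dx}=\frac{d\log\cP_0}{dx}\bigl(1+\cO(\tau^{-2})\bigr).
\end{equation}
This controls the density $p$.

For the density~\eqref{abel}, we integrate over $\ell=\log[\cP(v^2)/\cP(\sigma)]$. By Eq.~\eqref{logder}, $d\ell/dx\ge\tau/(1+x)$, so $\ell$ runs through $[0,\infty)$. Furthermore, $d\sigma/d\ell=\chi^{-1}(1+\cO(1/\tau))$. Since $d\log\chi/dx=\cO(1/(1+x))$, we also have $d\log\chi/d\ell=\cO(1/\tau)$. Integration gives
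\begin{equation}
\sigma-v^2=\frac{\ell}{\chi(v^2)}\exp\cO\Bigl(\frac{1+\ell}{\tau}\Bigr),
\end{equation}
and therefore
\begin{equation}
P(v)=\frac{\cP(v^2)}{\pi}\int_0^\infty\frac{e^{-\ell}\,d\ell}{\sqrt{\sigma-v^2}}
=\cP(v^2)\sqrt{\frac{\chi(v^2)}{\pi}}\,\bigl(1+\cO(1/\tau)\bigr).
\end{equation}
We have proved the following result.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $\tau_0$ with the following property. Let $S$ have the density~\eqref{poisson} with $\tau\ge\tau_0$. Then, for all $0\le\sigma=w(x)<1$ and $|v|<1$,
\begin{align}
\cP(\sigma)&=\cP_0(\sigma)\Bigl[1+\cO\Bigl(\frac{x}{(1+x)\tau}\Bigr)\Bigr],\label{u1}\\
p(\sigma)&=-\cP_0'(\sigma)\Bigl[1+\cO\Bigl(\frac1{\tau^2}+\frac{x}{(1+x)\tau}\Bigr)\Bigr]
=\chi(\sigma)\cP_0(\sigma)\bigl[1+\cO(1/\tau)\bigr],\label{u2}\\
P(v)&=\sqrt{\chi(v^2)/\pi}\;\cP_0(v^2)\bigl[1+\cO(1/\tau)\bigr].\label{u3}
\end{align}
The implied constants do not depend on $M$, the $T_c$, $a$, $b$, $\sigma$ or $v$.
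\end{theorem}

Discarding the prefactors gives the large-deviation law
\begin{equation}\label{ldp}
-\log\cP(\sigma)=2\sum_{c=1}^M\log(1+T_cx)+\cO\bigl(\log(2+x)\bigr).
\end{equation}
The sum lies between $\tau\log(1+x)$ and $\tau x$. At fixed $\sigma,T_a,T_b$, the probability is thus exponentially small in $\Xi$. Its rate depends on the individual transmission coefficients and is not determined by their sum.

\section{Range of the Gaussian and exponential laws}

We rescale according to
\begin{equation}
\ts=\frac{2\tau\sigma}{T_aT_b},\qquad \xi=v\sqrt{\frac{4\tau}{T_aT_b}},
\end{equation}
and we write $\widetilde p(\ts)$ and $\widetilde P(\xi)$ for the corresponding densities. Let $\varphi(\xi)=e^{-\xi^2/2}/\sqrt{2\pi}$, and define
\begin{equation}
\bar T=\frac1\tau\sum_{c=1}^MT_c^2,\qquad
\kappa_1=3(T_a+T_b)-2-2\bar T,\qquad
\kappa_2=2(1-T_a-T_b)+\bar T .
\end{equation}

Put $z=\ts/2\tau=w(x)/(T_aT_b)$. Since $z\ge x/(1+x)$, the condition $\ts\le\tau/2$ implies $x\le1/3$. In this range $x$ is a smooth function of $z$ with uniformly bounded derivatives, and $x=z-(1-T_a-T_b)z^2+\cO(z^3)$. The prefactors in Eq.~\eqref{P0} contribute $\kappa_1x+\cO(x^2)$ to $\log\cP_0$. The product contributes $-2\tau x+\tau\bar Tx^2+\cO(\tau x^3)$. Taylor's theorem therefore gives
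\begin{align}
\log\cP_0&=-\ts+\frac{2\kappa_1\ts+\kappa_2\ts^2}{4\tau}+\cO\Bigl(\frac{\ts^2+\ts^3}{\tau^2}\Bigr),\label{t1}\\
-\frac{d\log\cP_0}{d\ts}&=1-\frac{\kappa_1+\kappa_2\ts}{2\tau}+\cO\Bigl(\frac{\ts+\ts^2}{\tau^2}\Bigr).\label{t2}
\end{align}
In the same range, $\log(T_aT_b\chi/2\tau)=\cO(z)$. Inserting these expansions into Theorem~\ref{thm:uniform} gives Eq.~\eqref{c1} below. It also gives Eq.~\eqref{c2}, even for $\ts\le2\sqrt\tau$.

For the real and imaginary parts, Eq.~\eqref{abel} reads
\begin{equation}
\widetilde P(\xi)=\frac1{\pi\sqrt2}\int_0^\infty\widetilde p(\xi^2/2+s)\,\frac{ds}{\sqrt s}.
\end{equation}
Let $\xi^2/2\le\sqrt\tau$. By Eqs.~\eqref{u1} and~\eqref{t1}, the region $s>\sqrt\tau$ contributes $\cO(e^{-\xi^2/2-\sqrt\tau})$. In the remaining region we insert Eq.~\eqref{c2}. The weight $e^{-s}/\sqrt{\pi s}$ has first and second moments $1/2$ and $3/4$, which gives Eq.~\eqref{c3}.

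\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:uniform}, for $\ts=\xi^2/2\le\tau/2$, each of the ratios $\widetilde p(\ts)/e^{-\ts}$ and $\widetilde P(\xi)/\varphi(\xi)$ equals
\begin{equation}\label{c1}
\exp\Bigl[\frac{\kappa_2\ts^2}{4\tau}+\cO\Bigl(\frac{1+\ts}{\tau}+\frac{\ts^3}{\tau^2}\Bigr)\Bigr].
\end{equation}
For $\ts=\xi^2/2\le\sqrt\tau$,
\begin{align}
\frac{\widetilde p(\ts)}{e^{-\ts}}&=1+\frac{\kappa_2\ts^2+2(\kappa_1-\kappa_2)\ts-2\kappa_1}{4\tau}+\cO\Bigl(\frac{(1+\ts)^4}{\tau^2}\Bigr),\label{c2}\\
\frac{\widetilde P(\xi)}{\varphi(\xi)}&=1+\frac{4(T_a+T_b-\bar T)(\xi^2-1)+\kappa_2(\xi^4-6\xi^2+3)}{16\tau}+\cO\Bigl(\frac{(1+\xi^2)^4}{\tau^2}\Bigr).\label{c3}
\end{align}
\end{corollary}

As $\Xi\to\infty$, the exponential and Gaussian laws thus hold with vanishing relative error for $\ts=o(\Xi^{1/2})$ and $|\xi|=o(\Xi^{1/4})$. At $\ts=\xi^2/2=c\sqrt\tau$ with fixed $c>0$, both ratios equal $e^{\kappa_2c^2/4}+o(1)$. The two ranges are therefore sharp whenever $\kappa_2$ stays away from zero.

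\section{Comparison with earlier results}
\label{sec:comp}

We first recover the supersymmetry integral. For smooth $f$,
\begin{equation}
f(\sigma_{ab})=f(0)+\int_0^1\log_+(\sigma_{ab}/\sigma)\,(\sigma f')'\,d\sigma .
\end{equation}
Take the Bessel function $f=J_0(k\sqrt\sigma)$, for which $(\sigma f')'=-k^2f/4$. By Eq.~\eqref{key}, the characteristic function of the real or imaginary part of $S_{ab}$ is
\begin{equation}
R(k)=1-\frac{k^2}4\int_0^\infty\Lambda\,J_0(k\sqrt w)\,w'\,dx .
\end{equation}
Let $F_M$ be the product in Eq.~\eqref{Fq} over the $M$ physical channels, and put $d_j=w(x)-w(-y_j)$. From Eqs.~\eqref{w}--\eqref{wprime} one finds $d_1d_2F_M=w'^2u_1u_2F$. One also finds that $\partial_x\log(F_M/w')$ equals $\partial_x\log F$ taken at fixed $T_*$. Equation~\eqref{LI} thus becomes
\begin{equation}
\Lambda w'=-\frac12\av{d_1d_2\,\partial_x\frac{h_0F_M}{u_1^2u_2^2w'}} .
\end{equation}
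We integrate by parts in $x$. The boundary terms are proportional to $h_0w'\av{F/u_1u_2}$ and vanish at both ends; at $x=0$ this follows by dominated convergence from $x/u_1u_2\le1/\max(y_1,y_2)$. We obtain
\begin{equation}
R(k)=1+\frac{k^2}{16}\int_0^\infty dx\av{\frac{h_0F_M}{u_1^2u_2^2}\Bigl[k\,d_1d_2\frac{J_1(k\sqrt w)}{\sqrt w}-2(d_1+d_2)J_0(k\sqrt w)\Bigr]} .
\end{equation}
Set $\lambda_0=1+2x$ and $\lambda_j=1-2y_j$. This is then Eq.~(18) of Ref.~\onlinecite{KG4}, with $t_{aa},t_{bb},t_{ab}$ as defined in Ref.~\onlinecite{GG}. Our theorems therefore concern the same distribution as those works.

Two special cases illustrate Theorem~\ref{thm:exact}. For $M=2$ and arbitrary $T_a,T_b$, the values $\av{y_1}=1/2$ and $\av{y_1y_2}=1/6$ give
\begin{equation}
\cP(\sigma)=K\,T_*^2\,\frac{6(1+x)^2-6(1+x)(1+T_*x)+(1+T_*x)^2}{(1+T_*x)^4}.
\end{equation}
If all $T_c=1$, then $q_c=K=1$, and Eqs.~\eqref{exact} and~\eqref{selberg} give $\cP=(1-\sigma)^{2M-2}$. This is the law of one component of a random unit vector in $\mathbb C^{2M-1}$, as it must be for the CSE. Here $\cP_0$ is exact.

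Finally, we compare the subleading terms. The correction to the cross-section distribution in Ref.~\onlinecite{KG4} is Eq.~\eqref{c2} with $\bar T$ replaced by zero. The difference arises because the channel factor is replaced there by a pure exponential. The next term in its logarithm is proportional to $\sum_cT_c^2$ and also contributes at order $1/\Xi$. Terms of this kind are familiar from expansions of second moments for $\beta=1$ \cite{Verbaarschot}. The ideal case provides a test: the exact value $\widetilde p(0)=1-1/M$ agrees with Eq.~\eqref{c2}, whereas $\bar T=0$ would give $1-2/M$. The earlier correction is thus complete only when $\bar T\to0$, that is, when weak channels dominate the total transmission.

\section{Conclusion}

For the symplectic Poisson kernel without direct reactions, the distribution of an off-diagonal cross section is an explicit algebraic function for every channel configuration. Its terms are nonnegative, which allowed us to control relative errors at large $\Xi$ from the center of the distribution to the unitarity bound. The single expression~\eqref{P0} contains the exponential law, its complete subleading correction and the large deviations. The universal laws hold for rescaled cross sections up to $o(\sqrt\Xi)$, while the far tail depends on all transmission coefficients. The reduction to a reflection problem rests on the factorization~\eqref{factor}. A symmetric perturbation of an off-diagonal entry does not factorize in this way, and we make no claim for $\beta=1$.

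\begin{thebibliography}{99}
\bibitem{MRW} G. E. Mitchell, A. Richter, and H. A. Weidenm\"uller, Rev. Mod. Phys. \textbf{82}, 2845 (2010).
\bibitem{FS} Y. V. Fyodorov and D. V. Savin, ``Random matrix theory for chaotic wave scattering and transport,'' arXiv:2606.10957.
\bibitem{Ericson} T. Ericson, Phys. Rev. Lett. \textbf{5}, 430 (1960); Ann. Phys. (N.Y.) \textbf{23}, 390 (1963).
\bibitem{AWM} D. Agassi, H. A. Weidenm\"uller, and G. Mantzouranis, Phys. Rep. \textbf{22}, 145 (1975).
\bibitem{PW} Z. Pluha\v{r} and H. A. Weidenm\"uller, ``Universal chaotic scattering on quantum graphs,'' arXiv:1210.0720.
\bibitem{Kumar} S. Kumar \emph{et al.}, Phys. Rev. Lett. \textbf{111}, 030403 (2013); A. Nock, S. Kumar, H.-J. Sommers, and T. Guhr, Ann. Phys. (N.Y.) \textbf{342}, 103 (2014); S. Kumar, B. Dietz, T. Guhr, and A. Richter, Phys. Rev. Lett. \textbf{119}, 244102 (2017).
\bibitem{GG} N. Gluth and T. Guhr, ``Distribution of scattering matrix elements in the case of symplectic symmetry,'' arXiv:2609.37696.
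\bibitem{Nock} A. Nock, \emph{Characteristic Polynomials of Random Matrices and Quantum Chaotic Scattering}, Ph.D. thesis, Queen Mary University of London.
\bibitem{KCDG} S. K\"ohnes, J. Che, B. Dietz, and T. Guhr, ``Universality emerging in a universality,'' arXiv:2603.12068.
\bibitem{KG4} S. K\"ohnes and T. Guhr, ``The Ericson transition in time-reversal invariant systems: Symplectically invariant Hamiltonians,'' arXiv:2610.00624.
\bibitem{KG1} S. K\"ohnes and T. Guhr, ``The Ericson transition in time-reversal invariant systems: Orthogonally invariant Hamiltonians,'' arXiv:2610.25103.
\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (AMS, Providence, 1963).
\bibitem{MPS} P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. (N.Y.) \textbf{161}, 254 (1985).
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995).
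\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. \textbf{273}, 561 (2007).
\bibitem{WF} Y. Wei and Y. V. Fyodorov, ``On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values,'' arXiv:0809.2726.
\bibitem{JVK} A. Jarosz, P. Vidal, and E. Kanzieper, ``Random matrix theory of quantum transport in chaotic cavities with non-ideal leads,'' arXiv:1412.7970.
\bibitem{Youla} D. C. Youla, Can. J. Math. \textbf{13}, 694 (1961).
\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, 2010), Chaps. 4 and 13.
\bibitem{FaK} J. Faraut and A. Kor\'anyi, J. Funct. Anal. \textbf{88}, 64 (1990).
\bibitem{Yan} Z. Yan, Can. J. Math. \textbf{44}, 1317 (1992).
\bibitem{Kaneko} J. Kaneko, SIAM J. Math. Anal. \textbf{24}, 1086 (1993).
\bibitem{Verbaarschot} J. J. M. Verbaarschot, Ann. Phys. (N.Y.) \textbf{168}, 368 (1986).
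\end{thebibliography}
\end{document}
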